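# Memory size bounds of prefix DAGs under the best bit order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report bounds the size of a prefix DAG when an adversary picks the labels and we pick the order in which the address bits are read. The table has $n=2^h$ entries, $2\le\delta\le h^{O(1)}$ labels and empirical entropy at most $H$, where $n^{-1+\varepsilon}\le H\le\log\delta$. In a fixed order the worst case is $\Theta\big((1+\log\frac{\log\delta}{H})\frac{nH}{h}\big)$ nodes. In the best order it is $\Theta(\frac{nH}h)$ for $H\ge h^{-O(1)}$, with sharp constant 2 if $H\to0$ and $H=h^{-o(1)}$. It is $\Theta(\frac{nH}h\log\log\frac1H)$ for $n^{-1/2+\varepsilon}\le H\le2^{-h^\varepsilon}$, and $\Theta(nH)$ for $H\le n^{-1/2-\varepsilon}$. The ranges in between are not fully settled. In particular, the largest optimally ordered OBDD of a Boolean function of $h$ variables with at most $N=2^{\beta h}$ ones has $\Theta(Nh)$ nodes for fixed $0<\beta<\frac12$, and $\Theta(N\log h)$ nodes for fixed $\frac12<\beta<1$.

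## I. Splitting a Weighted Cube along Random Coordinates

Logarithms are binary, and $H_2$ is the binary entropy function. Give each point of $\{0,1\}^h$ a weight in $[0,\mu]$, and let $W$ be the total weight. An order $\pi$ of the coordinates turns the cube into a complete binary tree. A *node at level $j$* is a subcube in which the first $h-j$ coordinates of $\pi$ are fixed, so the leaves have level 0. The task is to count the nodes that are rich in information when $\pi$ is uniformly random.

Let $m_v$ be the weight of node $v$. For a free coordinate $i$ of $v$, let $t_{v,i}\le\frac12$ be the share of $m_v$ in the lighter half of the cut along $i$. Write $t_v$ for the share in the cut that $\pi$ actually makes. Put
$$Z_v=m_v\sum_iH_2(t_{v,i}),$$
with $Z_v=0$ if $m_v=0$. A point of $v$ drawn in proportion to weight has entropy at least $\log(m_v/\mu)$. Subadditivity of entropy therefore gives
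$$Z_v\ge m_v\log(m_v/\mu).\tag1$$

Once the first $h-j$ coordinates of $\pi$ are known, so are the nodes at level $j$ and their values $m_v$ and $Z_v$. The next coordinate is uniform among the $j$ free ones. All expectations for a single node below are conditioned in this way. Throughout this section $1\le S\le h$ is an integer.

**Lemma 1.** *Let $0<\eta\le1$ and $\eta S\le\log(K/\mu)$. Let $X$ be the number of nodes at levels $1,\dots,S$ with weight above $K$. Then*
$$\mathbb EX\le\frac{32W}{\eta^3K}\qquad\text{and}\qquad\mathbb EX\le\frac{2W}K+13(1-\eta)\,\mathbb EX .$$

*Proof.* Call the nodes counted by $X$ heavy. No leaf has weight above $K$, since $K>\mu$. By (1), every heavy node has $\mathbb EH_2(t_v)\ge\eta$.

Hence $H_2(t_v)\ge\eta/2$ with probability at least $\eta/2$. As $H_2(t)\le2\sqrt t$, both children then have weight at least $\tau=\eta^2K/16$. The nodes of weight at least $\tau$ form a tree with at most $W/\tau$ leaves, so at most $W/\tau$ of them have two such children. Thus $\frac\eta2\mathbb EX\le W/\tau$, which is the first bound.

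Call a heavy node *balanced* if $t_v\ge\frac13$. Since $1-H_2(\frac13)>\frac1{13}$, Markov's inequality shows that a heavy node is unbalanced with probability at most $13(1-\eta)$.

By induction, the subtree of a heavy node $v$ contains at most $2m_v/K-1$ balanced nodes. This is immediate if $v$ has no heavy child, has two heavy children, or is unbalanced. Otherwise $v$ is balanced and has one heavy child. The other child then has weight above $K/2$, which pays for $v$. Summing over the heavy nodes at level $S$ gives at most $2W/K$ balanced nodes, and the second bound follows. ∎

**Lemma 2.** *For $K,z>0$, the expected number of nodes at levels $1,\dots,S$ with $m_v\le K$ and $Z_v>z$ is at most*
$$\frac{2SW}z\log\Big(1+\frac{6SK}z\Big).$$

*Proof.* Put $\kappa=z/(6S)$ and $\psi(m)=m\log(1+m/\kappa)$. A cut $m=m_0+m_1$ lowers the sum of $\psi$ by
$$\Delta=\psi(m)-\psi(m_0)-\psi(m_1)=\sum_{s=0,1}m_s\log\frac{\kappa+m}{\kappa+m_s}\ge0 .$$
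Moreover, omitting terms with $m_s=0$,
$$mH_2\Big(\frac{m_0}m\Big)-\Delta=\sum_sm_s\Big[\log\Big(1+\frac\kappa{m_s}\Big)-\log\Big(1+\frac\kappa m\Big)\Big]\le2\kappa\log e\le3\kappa .$$
So a node at level $j\le S$ with $Z_v>z$ has $\mathbb E\Delta\ge(z-3\kappa j)/j\ge z/(2S)$.

The nodes at levels at most $S$ with $m_v\le K$ form disjoint complete subtrees. In each subtree the sum of $\Delta$ telescopes and is at most the value of $\psi$ at its root. The total is therefore at most $W\log(1+K/\kappa)$. ∎

The sets with small $Z$ are few, and can simply be listed.

**Lemma 3.** *For every $\varepsilon>0$ there is a $C\ge2$ with the following property. For all $j,k,z$, at most $2^{(1+\varepsilon)j+Cz}$ sets of $k$ points in $\{0,1\}^j$ have $Z\le z$, where each point of the set has weight 1 and all others have weight 0.*

*Proof.* Let $k\ge1$ and write the points as the rows of a $k\times j$ matrix. Charge $\zeta=kH_2(i/k)$ to a column with $i$ ones, so that $Z$ is the total charge. We have $\binom ki\le2^\zeta$, and $\zeta\ge\log k$ for $0<i<k$. Summing over all possible columns,
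$$\sum2^{-C\zeta}\le2+(k-1)k^{1-C}\le2+2^{2-C}\le2^{1+\varepsilon}$$
for large $C$. Hence the sum of $2^{-CZ}$ over all matrices is at most $2^{(1+\varepsilon)j}$. ∎

## II. Trie-folding in a Fixed Bit Order

A *table* is a map $f:\{0,1\}^h\to\Sigma$ from addresses to labels. Given an order $\pi$, the *subtable* of a node at level $j$ is the string of $2^j$ labels below it. Trie-folding merges the nodes with equal subtables into a prefix DAG.

Let $w_j$ be the number of distinct subtables at level $j$, and let $b_j$ be the number of those whose two halves differ. Put
$$D(f,\pi)=\sum_{j=1}^hw_j,\qquad B(f,\pi)=\sum_{j=1}^hb_j\le D(f,\pi).$$
Here $D$ counts the inner nodes of the prefix DAG, and $B$ counts those of the reduced ordered binary decision diagram (OBDD). We prove upper bounds for $D$ and lower bounds for $B$, so "size" may mean either.

Fix $0<\varepsilon<\frac14$ and $a\ge1$. Constants may depend on these two numbers, and $h\to\infty$. **The following assumptions hold for the rest of the report.**

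- $n=2^h$ is the number of addresses.
- $\delta=|\Sigma|$ satisfies $2\le\delta\le h^a$.
- $H$ satisfies $n^{-1+\varepsilon}\le H\le\log\delta$. A table is *admissible* if $\sum_op_o\log(1/p_o)\le H$, where $p_o$ is the fraction of addresses with label $o$.

Write
$$U=\frac{nH}h,\qquad L=\log\Big(2+\frac1H\Big).$$
A node takes $\Theta(h)$ bits, so $U$ nodes correspond to $\Theta(nH)$ bits. Let $F$ be the largest size of an admissible table in the natural order. Let $G$ be the largest size of an admissible table in the order that is best for that table.

Tapolcai, Rétvári and Kőrösi [1] consider independent random labels in a fixed order. Their bound on the expected memory exceeds $nH$ by a factor of order $1+\log\frac{\log\delta}H$, and it is applied to IP forwarding in [2]. We ask whether an adversary can force this overhead, and whether it can still do so if we may permute the address bits, which leaves the number of lookup steps unchanged. The answers are as follows.

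| Range of $H$ | $F/U$ | $G/U$ |
|---|---|---|
| $H\to0$, $H=h^{-o(1)}$ | $\Theta(\log\frac{\log\delta}H)$ | $2+o(1)$ |
| $H\ge h^{-O(1)}$ | $\Theta(1+\log\frac{\log\delta}H)$ | $\Theta(1)$ |
| $n^{-1/2+\varepsilon}\le H\le2^{-h^\varepsilon}$ | $\Theta(\log\frac1H)$ | $\Theta(\log\log\frac1H)$ |
| $H\le n^{-1/2-\varepsilon}$ | $\Theta(h)$ | $\Theta(h)$ |

For $\delta=2$ and $H=1$, Gröpl, Prömel and Srivastav [3] determined the worst case, whose leading constant oscillates between 1 and 2. Bollig and Wegener [4] studied the worst-case OBDD size of functions with $N$ ones, and showed that very sparse functions can attain the trivial bound $O(Nh)$. For $N=2^{\beta h}$ with $0<\beta<1$, the only general bounds I know of are this one and the counting bound $\Omega(N)$. Entropy bounds for grammar-based codes [5, 6] concern the length of an encoding, and their additive terms exceed $nH$ when $H$ is small.

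We begin with a deterministic form of the coupon collector argument of [1].

**Lemma 4.** *Let $q$ be a distribution on $\Sigma$, and give address $x$ the weight $\log(1/q_{f(x)})$. At each level, the nodes of weight at most $K$ have at most $2^K$ distinct subtables.*

*Proof.* Each such subtable has probability at least $2^{-K}$ under the product measure of $q$. ∎

To bound $F$ from above, take $q=p$ and $K=\log(nH/h^3)$. Then $\varepsilon h/2\le K\le h$ and $2^K=U/h^2$. As in [1], we divide the levels into three parts.

- *Head:* levels $j\ge\log(h/H)$. Together they have at most $2U$ nodes.
- *Tail:* levels with $2^j\log\delta\le K$. Each has $w_j\le\delta^{2^j}\le U/h^2$.
- *Body:* the other levels, of which there are at most $\log\frac{\log\delta}H+O(1)$. The total weight is at most $nH$, so each has $w_j\le nH/K+2^K=O(U)$.

For the lower bound put $\ell=\log\delta$ and choose a default label. A table in which a fraction $\theta$ of the labels are not the default has entropy at most $\theta(\log\frac1\theta+2+\ell)$.

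Let $u$ be the least positive integer with $4^{-u}(2u+2+\ell)\le H$. Every table with $\theta=4^{-u}$ is admissible. The defining inequality fails at $u-1$, also when $u=1$. Consequently
$$4^{-u}(2u+\ell)>\frac H4,\qquad3u\ge1+\log\frac\ell H,\qquad2u\le(1-\varepsilon)h+O(\log h).\tag2$$

A *block* is a string of length $2^u$ with exactly one non-default label. There are $\delta'=(\delta-1)2^u$ blocks, and $(2u+\ell)/3\le\log\delta'\le h$. Choose an integer $s\ge0$ with $h\le2^s\log\delta'<2h$.

Write an address as $(y,z,x)$, where $z$ has $u$ bits, $x$ has $u+s$ bits, and $y$ has the other $h-2u-s\ge0$ bits. Assign to the values of $y$ distinct strings $g_y$, each made of $2^s$ blocks. This is possible because $\delta'^{\,2^s}\ge n$. Set $f(y,z,x)=g_y(x)$ if $z=0$, and use the default label otherwise.

This table has $\theta=4^{-u}$. The prefixes $(y,0^i)$ with $0\le i<u$ have pairwise distinct subtables, each with different halves. By (2),
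$$B\ge u\,2^{h-2u-s}\ge\frac{un\,4^{-u}(2u+\ell)}{6h}\ge\frac{uU}{24}.$$
Together with the second inequality in (2), this proves that the overhead in [1] has the right order for worst-case tables.

**Theorem 1.** *For $2\le\delta\le h^a$ and $n^{-1+\varepsilon}\le H\le\log\delta$,*
$$F=\Theta\Big(\Big(1+\log\frac{\log\delta}H\Big)U\Big).$$

## III. Trie-folding in a Random Bit Order

The overhead above comes from long chains of nodes that do not branch. We now show that a random order breaks most such chains. Assume $H\ge n^{-1/2+\varepsilon}$, fix an admissible table, and let $\pi$ be uniformly random.

**Case $L\le\log h$.** Put $\theta=H/h$, and use the weights of Lemma 4 with $q_o=(1-\theta)p_o+\theta/\delta$. Then
$$W\le nH+n\log\frac1{1-\theta}\le\Big(1+\frac2h\Big)nH,$$
and all weights are at most $\mu=\log(\delta h/H)=O(\log h)$. Take
$$K=\log\frac{nH}{h^3}=(1-o(1))h,\qquad S=\Big\lceil\log\frac hH+\log\log h\Big\rceil .$$

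The levels above $S$ have at most $U/\log h$ nodes. By Lemma 4, the nodes of weight at most $K$ contribute at most $U/h$ distinct subtables in total. Lemma 1 counts the other nodes, with
$$\eta=\min\Big\{1,\frac{\log(K/\mu)}S\Big\}\ge\frac{\log h-O(\log\log h)}{\log h+L+\log\log h+1}.$$
Since $\eta\ge\frac13$, its first bound gives $\mathbb ED=O(U)$. If $L=o(\log h)$, then $\eta\to1$, and its second bound gives $\mathbb ED\le(2+o(1))U$.

**Case $L>\log h$.** Make the most frequent label the default. Give weight 1 to the $N$ addresses with other labels, and weight 0 to the rest.

The default has frequency at least $2^{-H}\ge1-H$. So every other label has frequency at most $H$, and $nH\ge N\log(1/H)\ge NL/2$. Put
$$S=\Big\lceil\log\frac hH\Big\rceil,\qquad r=\frac S{\log h},\qquad K=\frac{r^3h}S .$$
Then
$$S\le\min\{3L,\,h/2\},\qquad1\le r\le\frac{3L}{\log h},\qquad\frac{NS}h\le6U.\tag3$$
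Take $C$ from Lemma 3 and put $\gamma=\varepsilon/(4C+8a)$. The levels above $S$ have at most $U$ nodes. We divide the nodes at levels $1,\dots,S$ into three classes.

- *Large nodes:* $m_v>K$. Since $K\ge\sqrt h$, Lemma 1 applies with $\eta=1/(2r)$. Their expected number is at most $256r^3N/K=256NS/h=O(U)$.

- *Medium nodes:* $m_v\le K$ and $Z_v>\gamma h$. By Lemma 2 and (3), their expected number is at most
$$\frac{2NS}{\gamma h}\log\Big(1+\frac{6r^3}\gamma\Big)=O\Big(U\log\Big(2+\frac L{\log h}\Big)\Big).$$

- *Simple nodes:* $Z_v\le\gamma h$. By (1), $m_v\log m_v\le\gamma h$, so $m_v\le2\gamma h/\log h$ for large $h$. Once the positions of the non-default labels are fixed, there are at most $\delta^{m_v}\le2^{2a\gamma h}$ choices for these labels. Lemma 3 counts the positions. Summing over levels and over $m_v$, the number of distinct subtables is at most
$$(h+1)^2\,2^{(1+\varepsilon)h/2+(C+2a)\gamma h}=(h+1)^2n^{1/2+3\varepsilon/4}=o(U).$$

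The two cases together give the following theorem.

**Theorem 2.** *Let $\delta\le h^a$ and $H\ge n^{-1/2+\varepsilon}$. For every admissible table, a uniformly random order satisfies*
$$\mathbb E\,D(f,\pi)=O\Big(U\log\Big(2+\frac L{\log h}\Big)\Big).$$
*If $L=o(\log h)$, then $\mathbb E\,D(f,\pi)\le(2+o(1))U$.*

## IV. Trie-folding in the Best Bit Order

We now construct tables that are large in all $h!$ orders. The first bound is the usual counting argument.

**Lemma 5.** $G=\Omega(U)$.

*Proof.* Take $u$ from (2), and cut the addresses into groups of size $4^u$. Every table with exactly one non-default label per group is admissible. The logarithm of the number of these tables is
$$n4^{-u}\big(2u+\log(\delta-1)\big)\ge nH/8 .$$
A reduced diagram with $B\le n$ inner nodes, in any order, is described by $O((B+1)h)$ bits. ∎

The other bounds use random Boolean tables. As in work on uniformly random functions [7, 8], concentration lets us treat all orders at once.

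**Lemma 6.** *Let $A_1,\dots,A_M$ be independent random subsets of $\{0,1\}^h$, each of size at most $Q$, and let $f$ be the indicator of their union. With probability $1-o(1)$, every order $\pi$ satisfies*
$$B(f,\pi)\ge\mathbb EB(f,\pi)-h^2Q\sqrt M .$$

*Proof.* Replacing one set changes at most $2Q$ nodes per level, so it changes $B$ by at most $2Qh$. McDiarmid's inequality [9] says that a function of $M$ independent variables, each able to change it by at most $c$, falls more than $t$ below its mean with probability at most $\exp(-2t^2/(Mc^2))$. Here this is $e^{-h^2/2}=o(1/h!)$. ∎

In the next two lemmas put $N=nH/(2L)$. For $L\ge5$, every Boolean table with at most $N$ ones is admissible, because $H_2(\frac H{2L})\le\frac H{2L}(L+\log(2eL))\le H$.

**Lemma 7.** *If $H\le n^{-1/2-\varepsilon}$, then $G=\Omega(nH)$.*

*Proof.* Draw $M=\lfloor N\rfloor$ independent uniform points. Fix an order and a level $j$ with $|j-h/2|\le\varepsilon h/2$. A given point shares its first $h-j$ bits or its last $j$ bits with another point with probability at most $2n^{-\varepsilon/2}$. The points that share neither give distinct subtables with a single 1. Hence $\mathbb EB=\Omega(Mh)=\Omega(nH)$. Apply Lemma 6 with $Q=1$. ∎

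Above $n^{-1/2}$, subtables with a single 1 are too few to matter. The next construction uses sparse Hamming spheres instead. In every order they produce nodes with about $h/\log h$ ones. These nodes are rich enough to be distinct, yet they lose only a constant fraction of their ones over many levels.

**Lemma 8.** $G=\Omega\big(U\sqrt{\log^3L/\log h}\,\big)$.

*Proof.* If $L<\log^3h$, Lemma 5 suffices. Otherwise put
$$d=\Big\lceil\frac{6\log h}{\log L}\Big\rceil,\qquad R=\Big\lceil\frac{2(d+1)(h+2)}L\Big\rceil-1,\qquad\lambda=\frac{h+2}{R+1}.$$
For large $h$ we have $6\le d\le\log h\le L^{1/3}$, $R=o(h)$, and $\frac L{3(d+1)}\le\lambda\le\frac L{2(d+1)}$.

Let $I$ be the set of levels $j$ with $d\lambda\le j+1<(d+1)\lambda$, and let $j_0=\min I$. Then $I\subseteq[L/4,L/2]$ and $|I|\ge L/(4d)$. For $j\in I$,
$$\binom{j_0}d\ge\Big(\frac{j_0}d\Big)^d\ge L^{d/2}\ge h^3,\qquad1\le\frac{\binom jd}{\binom{j_0}d}\le\Big(1+\frac\lambda{j_0-d}\Big)^d\le e^2.\tag4$$
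The last step uses $j_0-d\ge d\lambda/2$.

*The table.* Put
$$k=\frac{2h}{\log h},\qquad q=k\Big/\binom{j_0}d,\qquad Q=\binom hR,\qquad M=\Big\lfloor\frac N{2qQ}\Big\rfloor .$$
Note that $q\le h^{-2}$. Both $Q$ and $1/q$ are $2^{o(h)}$, while $N\ge n^\varepsilon/(2h)$, so $M\ge N/(4qQ)$.

For each $i\le M$, draw a uniform centre $c_i$. Put each point at Hamming distance exactly $R$ from $c_i$ into $A_i$ with probability $q$. All choices are independent. Let $f$ be the indicator of the union. By Markov's inequality it has at most $N$ ones with probability at least $\frac12$.

*Candidates.* Fix an order and $j\in I$. A *candidate* is a pair $(i,y)$, where $y\in\{0,1\}^{h-j}$ has exactly $R-d$ ones. Its *node* is the one whose prefix is the prefix of $c_i$ plus $y$, modulo 2. Its *own set* consists of the last $j$ bits of the points of $A_i$ in this node. The own set is a random subset, of density $q$, of a sphere of radius $d$ in $\{0,1\}^j$. By (4), its expected size lies between $k$ and $e^2k$.

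The number of candidates is
$$M\binom{h-j}{R-d}=\frac{MQ}{\binom jd}\,P_j,\qquad P_j=\binom jd\binom{h-j}{R-d}\Big/\binom hR .$$
Here $P_j$ is the probability of the value $d$ in a hypergeometric distribution. This distribution has a mode at $\lfloor(R+1)(j+1)/(h+2)\rfloor=d$, and its variance is at most its mean $Rj/h=O(d)$. Chebyshev's inequality gives $P_j=\Omega(1/\sqrt d)$. So the number of candidates is $\Omega(N/(k\sqrt d))$, and it is at most $n$.

*Most candidates are good.* Call a candidate good if the following three conditions hold.

1. Its own set has at least $k/2$ points. This fails with probability $o(1)$, since $k\to\infty$.
2. No other $A_{i'}$ meets its node. The other centres are uniform and independent, so this fails with probability at most $MqQ\,2^j/n\le H2^{L/2}=o(1)$.
3. No other candidate has the same own set. Given the centres, the own sets are independent. Any one of them equals a specified set of at least $k/2$ points with probability at most $q^{k/2}\le h^{-k}=n^{-2}$. So the probability that condition 1 holds and condition 3 fails is at most $1/n$.

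Good candidates have distinct subtables. The ones of such a subtable lie on a sphere, so they all have the same parity, and the two halves differ. Therefore
$$\mathbb EB=\Omega\Big(\frac{|I|\,N}{k\sqrt d}\Big)=\Omega\Big(\frac{U\log h}{d^{3/2}}\Big)=\Omega\Big(U\sqrt{\frac{\log^3L}{\log h}}\Big).$$
The loss in Lemma 6 is $h^2Q\sqrt M\le\sqrt N\,2^{o(h)}$, which is exponentially smaller than $U$. Hence some outcome is admissible and satisfies the bound in every order. ∎

Next we show that the constant 2 in Theorem 2 is exact for small $H$, along all values of $h$.

**Lemma 9.** *If $H\to0$ and $L=o(\log h)$, then $G\ge(2-o(1))U$.*

*Proof.* Fix $0<\xi<\frac12$. Put $j=\lfloor\log(h/H)\rfloor$ and $\theta=(1-\xi)2^jH/h\in(\frac14,1)$. Define $q<\frac12$ by $2^jH_2(q)=(1+\xi)h$. Then $q\to0$, $q2^j\to\infty$, and $\theta H_2(q)=(1-\xi^2)H$.

The atoms of the binomial distribution are $O(h^{-1/2})$, so there is a ball $\Gamma=\{x:|x|\le t\}$ with $(\theta+o(1))n$ points. Label each point of $\Gamma$ by 1 independently with probability $q$, and label all remaining points 0. With probability $1-o(1)$ the entropy is
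$$H_2\big((1+o(1))\theta q\big)=(1+o(1))\,\theta H_2(q)\le H .$$

Fix an order. A node at level $j$ whose prefix has at most $t-j$ ones lies inside $\Gamma$. Since $j=o(\sqrt h)$, there are at least $(\theta-o(1))2^{h-j}=(1-\xi-o(1))U$ such nodes. Their subtables are independent Bernoulli strings.

With probability $1-o(1)$, such a string has $(1+o(1))q2^j$ ones. Its own probability is then at most $2^{-(1+\xi/2)h}$, so another of these nodes repeats it with probability at most $n^{-\xi/2}$. Its halves are equal with probability $(1-2q(1-q))^{2^{j-1}}=o(1)$. Thus $\mathbb Eb_j\ge(1-\xi-o(1))U$.

Every table satisfies $w_{i-1}\le w_i+b_i$ and $w_h=1$. Hence $B\ge b_j+w_j-1\ge2b_j-1$. Apply Lemma 6 with $Q=1$ and $M\le n$, and let $\xi\to0$. ∎

Combining these lemmas with Theorems 1 and 2 gives the main result.

**Theorem 3.** *Let $2\le\delta\le h^a$ and $n^{-1+\varepsilon}\le H\le\log\delta$.*

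*(a) If $H\ge n^{-1/2+\varepsilon}$, then for constants $c_1,c_2>0$,*
$$c_1\Big(1+\sqrt{\frac{\log^3L}{\log h}}\Big)\le\frac GU\le c_2\log\Big(2+\frac L{\log h}\Big).$$
*In this range $G=\Theta(U)$ when $L=O(\log h)$, and $G=\Theta(U\log h)$ when $L\ge h^\varepsilon$.*

*(b) If $H\to0$ and $L=o(\log h)$, then $G=(2+o(1))U$.*

*(c) If $H\le n^{-1/2-\varepsilon}$, then $G=\Theta(nH)$.*

The bounds in (a) do not match when $L/\log h\to\infty$ and $L=h^{o(1)}$. This range and the window $H=n^{-1/2+o(1)}$ remain open.

Now take $\delta=2$, $N=\lfloor2^{\beta h}\rfloor$ and $H=H_2(N/n)$. Then $U=\Theta(N)$. The admissible tables are those with at most $N$ ones and their complements, which have the same size. This gives the following corollary.

**Corollary 1.** *Fix $\beta$ and let $N=\lfloor2^{\beta h}\rfloor$. Among Boolean functions of $h$ variables with at most $N$ ones, the largest OBDD size under an optimal variable order is*
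$$\Theta(Nh)\quad\text{if }0<\beta<\tfrac12,\qquad\qquad\Theta(N\log h)\quad\text{if }\tfrac12<\beta<1 .$$

Finally, the factor $\log h$ disappears if we allow any invertible linear map of the address over $\mathbb F_2$. Such maps are used heuristically in [10]. The argument is the pair count familiar from universal hashing [11].

Let $H\ge n^{-1/2+\varepsilon}$. For $L\le\log h$ a permutation suffices, by Theorem 2. Otherwise take $N$ and $S$ as in (3), and put
$$k=\max\Big\{2,\Big\lceil\frac h{2\log(\delta2^S)}\Big\rceil\Big\}=\Omega(h/S).$$
The levels above $S$ have at most $U$ nodes. At each other level, at most $(\delta2^S)^{k-1}\le\delta\sqrt n$ subtables have fewer than $k$ non-default labels. These contribute $o(U)$ in total.

A uniformly random invertible linear map sends two given addresses to the same node at level $j$ with probability $(2^j-1)/(n-1)\le2^{j-h}$. Counting pairs, the expected number of nodes at level $j$ with at least $k$ non-default labels is at most
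$$\min\big\{2^{h-j},\;2(N/k)^2\,2^{j-h}\big\}.$$
The sum over $j$ is $O(N/k)$, which is $O(U)$ by (3).

**Theorem 4.** *Let $\delta\le h^a$ and $H\ge n^{-1/2+\varepsilon}$. For every admissible table there is an invertible linear map of the addresses after which the prefix DAG has $O(U)$ nodes.*

In terms of memory, each node holds two pointers of at most $(1+o(1))h$ bits. For $\delta=2$ and fixed $H$, the bound of [1] is asymptotically $(6-2\log H)H$ bits per leaf, on average over random tables. By Theorem 2, every table of entropy at most $H$ has a bit order in which
$$(4+o(1))H$$
bits per leaf suffice.
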